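# Quantum Differentially Private Lasso with Optimal Query Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the quantum cost of differentially private sparse regression. Given $N$ data points in dimension $d\ge N$, we construct an $(\epsilon,\delta)$-differentially private quantum Lasso estimator with the near-optimal excess risk $\tilde O((N\epsilon)^{-2/3})$. It makes $\tilde O(N\epsilon\sqrt d)$ queries and runs in time $\tilde O(N\epsilon\sqrt d+(N\epsilon)^{5/3})$. Every quantum algorithm with this risk, private or not, needs $\tilde\Omega(N\epsilon\sqrt d)$ queries. The best previous quantum algorithm at this accuracy takes time $\tilde O((N\epsilon)^{4/3}\sqrt d)$ and has no privacy guarantee. For $d\ge N^2$ we also attain near-optimal risk and query complexity under pure differential privacy.

## I. Introduction

A quantum learning algorithm can be used on sensitive records only if its output protects them. Differential privacy (DP) [1] formalizes this protection. It is a delicate requirement for fast quantum subroutines, because their errors depend on the data and far exceed the influence of one record.

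We study this issue for sparse regression. A dataset $D=\{\mathbf X,\mathbf y\}$ has $\mathbf X\in[-1,1]^{N\times d}$ and $\mathbf y\in[-1,1]^N$. The Lasso problem is
$$\min_{\theta\in\mathcal C}\ \mathcal L(\theta):=\frac1{2N}\|\mathbf X\theta-\mathbf y\|_2^2,\qquad \mathcal C=\{\theta\in\mathbb R^d:\|\theta\|_1\le1\}.$$
The utility of an estimator $\theta\in\mathcal C$ is its excess risk $R_{\mathcal L}=\mathbb E\mathcal L(\theta)-\min_{\mathcal C}\mathcal L$. Talwar, Thakurta and Zhang [2] obtained $R_{\mathcal L}=\tilde O((N\epsilon)^{-2/3})$ classically. They also proved the lower bound $\Omega((N\log N)^{-2/3})$ in high dimension, for $\epsilon=0.1$ and $\delta=o(N^{-2})$.

Du, Hsieh, Liu, You and Tao [3] asked for a quantum DP (QDP) Lasso that combines this utility with a speedup. Their informal Theorem 1 claims the dimension-independent runtime $\tilde O(N^{5/2}\epsilon^2)$. However, the utility bound in their formal Theorem 5 contains the Lipschitz constant $L_1$ of $\mathcal L$ as an additive term, and every feasible point has excess risk at most $2L_1$. Without privacy, Chen and de Wolf [4] reach excess risk $\alpha$ in time $\tilde O(\sqrt d/\alpha^2)$.

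**Table I.** Lasso estimators, with logarithmic factors omitted. The symbol $\varsigma$ is the precision parameter of [3].

| Estimator | Privacy | Utility | Queries |
|---|---|---|---|
| Classical [2] | $(\epsilon,\delta)$ | $(N\epsilon)^{-2/3}$ | $Nd$ |
| Quantum [3, Thm. 5] | $(\epsilon,\delta)$ | $(N\epsilon)^{-2/3}+\varsigma+L_1$ | $N^{5/2}\epsilon^2/\varsigma$ |
| Quantum [4] | none | $(N\epsilon)^{-2/3}$ | $(N\epsilon)^{4/3}\sqrt d$ |
| This work, $d\ge N$ | $(\epsilon,\delta)$ | $(N\epsilon)^{-2/3}$ | $N\epsilon\sqrt d$ (optimal) |
| This work, $d\ge N^2$ | $(\epsilon,0)$ | $(N\epsilon)^{-1/2}$ | $(N\epsilon)^{3/4}\sqrt d$ (optimal) |

**Contributions.** We use the input model of [3], [4].

**Definition 1 (Input model).** The oracles $O_{\mathbf X}:|i,j,0\rangle\mapsto|i,j,\mathbf X_{ij}\rangle$ and $O_{\mathbf y}:|i,0\rangle\mapsto|i,\mathbf y_i\rangle$ and their inverses have unit cost. The output is a classical list of the nonzero entries of $\theta$.

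Throughout, $1/N\le\epsilon\le1$, and $\tilde O$ hides powers of $\log(Nd/\delta)$, or of $\log(Nd)$ in the pure case.

**Theorem 1 (Informal, see Theorems 5–7).**

1. For $d\ge N$ and $0<\delta<1$, there is an $(\epsilon,\delta)$-DP quantum estimator with $R_{\mathcal L}=\tilde O((N\epsilon)^{-2/3})$. In the worst case it uses $\tilde O(N\epsilon\sqrt d)$ queries and time $\tilde O(N\epsilon\sqrt d+(N\epsilon)^{5/3})$.
2. For $d\ge N^2$, there is an $(\epsilon,0)$-DP quantum estimator with $R_{\mathcal L}=\tilde O((N\epsilon)^{-1/2})$. It uses $\tilde O((N\epsilon)^{3/4}\sqrt d)$ queries in expectation.

**Theorem 2 (Informal, see Theorem 4).** At the stated risks, both query bounds are optimal up to logarithmic factors, even among non-private algorithms.

These theorems have three consequences.

- Privacy costs only logarithmic factors in quantum query complexity, down to essentially the smallest risk that privacy permits.
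- The runtime in part 1 is also near-optimal when $d\ge(N\epsilon)^{4/3}$.
- The runtime and utility announced in [3] are attainable together for $N\le d\le N^3\epsilon^2$. They are unattainable when $d$ is polynomially larger.

There are three main technical ingredients.

First, we compute the minimizer of a randomly perturbed sparse problem to high precision, although most features are only estimated coarsely. A mere near-minimizer would not suffice, since it need not be stable under a change of one record.

Second, we build a privacy mechanism around mean estimates whose error distribution is independent of the data. The mechanism releases the stable minimizer piece by piece.

Third, for pure DP, we interpret every search failure as a deletion of features and hide it among deliberate random deletions.

## II. Related work

*Quantum regression algorithms.* The closest work is [4], which speeds up the Frank–Wolfe method. It also proves an $\Omega(\sqrt d/\alpha^{3/2})$ lower bound by hiding slightly biased columns. Our lower bound uses the same idea. We give a construction with only $O(1/\alpha)$ rows, because privacy ties $N$ to $\alpha$. Doriguello et al. [5] speed up the LARS path algorithm. Objois and Vladu [6] combine a small working set with Grover search for linear programs. Our dyadic refresh schedule is borrowed from lazy updates in interior point methods [7].

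*Private learning.* The classical $\ell_1$ rates are attained by private Frank–Wolfe methods [2], [8]. Private counting queries on a quantum computer are studied in [9]. Our mechanism draws on the following known ideas:

- objective and output perturbation, and their combination [10];
- the noise-shifting argument of follow-the-perturbed-leader [11];
- thresholded noisy histograms [12] and amplification by subsampling [13];
- the iterative Hessian sketch [14].

Lemma 3 is related to randomly shifted phase estimation [15]. The test in Section VI adapts small-error search [16].

## III. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\|v\|_M^2=v^\top Mv$, $\mathbb I$ for the identity, and $v_+$ for the entrywise positive part. The letters $C,c$ denote positive absolute constants. Put
$$\Lambda=\lceil C_0\ln(Nd/\delta)\rceil,\qquad\eta=e^{-\Lambda},$$
omitting $\delta$ in the pure case. A quantity is *negligible* if it is at most $(Nd\Lambda)^C\eta$, with $C$ independent of $C_0$. We choose $C_0$ large enough that all negligible quantities below are at most $\delta/(Nd)^2$.

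### A. Convex optimization and concentration

**Fact 1** [17]. Suppose a 1-strongly convex function is the average of $m$ convex $L$-smooth functions. Its expected suboptimality over a closed convex set can be reduced to a fraction $\varsigma$ of its initial value with $O((m+L)\log(1/\varsigma))$ component gradients and projections.

**Fact 2** [18, Thm. 1.1]. Let $x\in[-1,1]^n$ be random and $H=\mathbb Exx^\top$. Let $M$ be the average of $m\ge Cr(\log(en)\log^2(2r)+\Lambda)$ independent copies of $xx^\top$. With probability at least $1-2\eta$, every $r$-sparse $v$ satisfies
$$|v^\top(H-M)v|\le\tfrac1{16}\|v\|_{\mathbb I+H}^2.$$
This is the cited theorem applied to the set of $r$-sparse vectors with $\|v\|_{\mathbb I+H}\le1$.

**Fact 3** [19, Ch. 4]. Let $\zeta$ have independent coordinates whose densities are within a factor $e$ of the standard Laplace density $\frac12e^{-|x|}$. Its law satisfies a Poincaré inequality with an absolute constant. Hence every 1-Lipschitz $F$ satisfies $\Pr(|F(\zeta)-\mathbb EF(\zeta)|>C\Lambda)\le\eta$.

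### B. Quantum computation

As in [4], time counts queries, elementary operations and accesses to a classically written, quantum-readable memory. We disregard the rounding of real numbers and rotations. Errors of iterative solvers are accounted for explicitly.

**Fact 4.** Suppose a circuit raises a flag with probability $p$.

1. With $O(\Lambda/\varsigma)$ calls one can estimate $p$ within $\varsigma$, except with probability $\eta$. The law of the estimate depends on the circuit only through $p$ [20].
2. Given $p_0$, a *trial* of amplitude amplification uses $O(p_0^{-1/2})$ calls. Its success probability is $O(p/p_0)$, and is at least $1/2$ if $p\ge p_0$. On success it returns the circuit's output conditioned on the flag [20].

We also use two general tools. The $r$ largest of $n$ values can be found in time $\tilde O(\sqrt{nr})$, with failure probability $\eta$ [21]. Coherent access to a uniformly random string can be simulated with polylogarithmic time overhead and no change in the output distribution [22, Claim 1].

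### C. Differential privacy

**Definition 2.** An algorithm is $(\epsilon,\delta)$-DP if $\Pr_D(O)\le e^\epsilon\Pr_{D'}(O)+\delta$ for every set $O$ of outputs and all datasets $D,D'$ that differ in one record.

Privacy parameters add under adaptive composition [1].

**Fact 5** [1, Thm. A.1]. Let $q(w)$ be the probability of an event determined by $w+\mathbf n$, where $\mathbf n\sim\mathcal N(0,\sigma^2\mathbb I)$. If $0<\epsilon'<1$ and $\|w-w'\|\le\sigma\epsilon'/(2\sqrt\Lambda)$, then $q(w)\le e^{\epsilon'}q(w')+\eta$.

## IV. The non-private backbone

### A. A quantum solver for the perturbed problem

Let $\beta$ be an integer with $\Lambda^7\le\beta\le d$. The final risk will be $\tilde O(1/\beta)$. Set
$$k=2^{12}\Lambda^3\beta,\qquad\rho=\beta/k,\qquad s=55k,\qquad h=\frac1{4\Lambda}.$$
All our choices of $\beta$ give $k\le N$.

We give each of the $2d$ vertices of $\mathcal C$ a *block* of $k$ *slots*. Define
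$$\mathcal A=[2d]\times[k],\qquad\mathcal W=\{w\in\mathbb R_{\ge0}^{\mathcal A}:\|w\|_1=k\}.$$

A *block objective* is a convex quadratic $\phi$ on $\mathbb R^{\mathcal A}$ with the following properties. Its Hessian $M$ has diagonal entries at most $\rho$. For $w\in\mathcal W$, we have $\|\nabla\phi(w)\|_\infty\le5\beta$, and all entries of $\nabla\phi(w)$ in block $j$ are within $h/8$ of a number $g_j(w)$. We access $\phi$ in two ways.

- *Collect* a slot. Up to an additive constant, $\phi$ is known on all vectors supported on the collected slots.
- *Estimate* $g_j(w)$ for such a vector $w\in\mathcal W$, coherently in $j$, with error $h/4$ and failure probability $\eta$.

For $\xi\in\mathbb R^{\mathcal A}$ and $\lambda\in[0,1]$, let
$$w(\lambda)=\arg\min_{w\in\mathcal W}\ \lambda\phi(w)+\tfrac12\|w\|^2-\langle\xi,w\rangle.\tag{1}$$
The optimality conditions are
$$w(\lambda)=z(\lambda)_+,\qquad z(\lambda)=\xi-\lambda\nabla\phi(w(\lambda))-\nu\mathbf 1,\tag{2}$$
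where $\nu$ is determined by $\|z(\lambda)_+\|_1=k$. We call $z_a(\lambda)$ the *score* of slot $a$. Every block has a slot of weight at most 1, and hence of score at most 1. Comparing scores within a block gives
$$\|w(\lambda)\|_\infty\le7\Lambda\quad\text{whenever }\|\xi\|_\infty\le3\Lambda.\tag{3}$$

**Lemma 1 (Stability).** Fix $\lambda$, and suppose $\|\xi\|_\infty,\|\xi+e\|_\infty\le3\Lambda$. Let $w,z$ and $w',z'$ be the solutions and scores for $\xi$ and $\xi+e$. Let $E$ be the Euclidean norm of $e$ restricted to $\operatorname{supp}w\cup\operatorname{supp}w'$. Then
$$\|w'-w\|\le E,\qquad\|z'-z-e\|_\infty\le4\sqrt\rho\,E.$$

*Proof.* Put $\Delta=w'-w$. Adding the two variational inequalities gives $\|\Delta\|_{\mathbb I+\lambda M}^2\le\langle e,\Delta\rangle\le E\|\Delta\|$. Thus $\|\Delta\|_{\mathbb I+\lambda M}\le E$. By Cauchy–Schwarz, $\|\lambda M\Delta\|_\infty\le\sqrt\rho E$.

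By (2), $z'-z-e=-\lambda M\Delta+(\nu-\nu')\mathbf 1$. For $a\in\operatorname{supp}w$ we have $z'_a-z_a\le\Delta_a$, so
$$\nu-\nu'\le\Delta_a-e_a+\sqrt\rho E.$$
By (3), this support has at least $k/(7\Lambda)\ge1/\rho$ elements. Averaging over it gives $\nu-\nu'\le3\sqrt\rho E$. The same bound holds for $\nu'-\nu$ by symmetry. ∎

From now on, $\xi$ has independent standard Laplace coordinates. The next lemma shows that the motion of the solution also controls the slots outside its support.

**Lemma 2 (Counting).** Fix $\lambda,\lambda'\in[0,1]$, $\Gamma\ge1$ and $b\in[h,1]$. Except with negligible probability, $\|\xi\|_\infty\le2\Lambda$ and the following hold.

(a) Fewer than $s$ slots have $z_a(\lambda)\ge-1$.

(b) If $\|w(\lambda)-w(\lambda')\|\le\Gamma$, then at most $C\Gamma^2\Lambda^3$ slots have both $z_a(\lambda)\le-b$ and $z_a(\lambda')\ge-b+h$.

*Proof.* The bound on $\xi$ is a union bound. Both parts follow from one counting argument.

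Let $A(\xi)$ and $J(\xi)$ be sets of slots, let $\mathcal E$ be an event, let $\ell>0$, and let $n\ge\Lambda$ be an integer. For a set $Q$ of $\Lambda$ slots, put
$$\mathcal T_Q=\{\xi:Q\subseteq J(\xi),\ |J(\xi)|\le n\}.$$
Suppose that $\xi\in\mathcal E$ and $Q\subseteq A(\xi)$ imply $\xi+\ell\mathbf 1_Q\in\mathcal T_Q$. This shift changes the Laplace density by a factor of at most $e^{\ell\Lambda}$. Therefore
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\binom{|A|}{\Lambda}\Big]\le e^{\ell\Lambda}\sum_Q\Pr(\mathcal T_Q)\le e^{\ell\Lambda}\binom n\Lambda.$$
For $n'\ge n$ we have $\binom{n'}\Lambda\ge(n'/n)^\Lambda\binom n\Lambda$. Markov's inequality now gives
$$\Pr(\mathcal E,\ |A|\ge e^{\ell+1}n)\le\eta.\tag{4}$$

If $\|\xi\|_\infty\le2\Lambda$ and $\ell\le3$, Lemma 1 applies to the shift. The solution moves by at most $\ell\sqrt\Lambda$. Each score in $Q$ rises by at least $\ell-4\ell\sqrt{\rho\Lambda}=\ell-\ell h/4$.

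For (a), let $A$ be the set being counted. Take $\mathcal E=\{\|\xi\|_\infty\le2\Lambda\}$, $\ell=3$, $J=\{a:w_a(\lambda)\ge1\}$ and $n=k$. Then (4) applies, and $e^4k<s$.

For (b), let $A$ again be the set being counted. Add the hypothesis $\|w(\lambda)-w(\lambda')\|\le\Gamma$ to $\mathcal E$, and take
$$\ell=b,\qquad J=\{a:w_a(\lambda')-w_a(\lambda)\ge h/2\}.$$
By (2), the shift leaves $w(\lambda)$ unchanged, with zero weight on $Q$. It makes $w_a(\lambda')\ge h/2$ on $Q$. Afterwards the two solutions are within $\Gamma+\sqrt\Lambda$ of each other. So (4) applies with $n=\lceil4(\Gamma+\sqrt\Lambda)^2/h^2\rceil$. ∎

The solver follows the path $w(\lambda)$ on the following grid:
$$\kappa=\frac1{9\Lambda\sqrt{2s}},\quad R=1+\lceil\kappa^{-1}\ln(5\beta\sqrt{2s})\rceil,\quad\lambda_0=0,\quad\lambda_u=(1-\kappa)^{R-u}\ \ (1\le u\le R).$$
Thus $R=\tilde O(\sqrt k)$ and $R<2^\Lambda$. Let $2^{i(u)}$ be the largest power of two dividing $u$, with $i(0)=\Lambda$. Put $b_u=2h(i(u)+1)$, which is at most 1.

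> **Algorithm 1: Quantum path solver**
>
> 1. Collect the $s$ slots with the largest $\xi_a$.
> 2. For $u=1,\dots,R$:
>    - (a) Solve (1) at $\lambda_u$, restricted to the collected slots. Let $w,\nu$ be the result.
>    - (b) Collect further slots: all those of score at least $-b_u$, and none of score below $-b_u-h$.
> 3. Output $w$.

**Theorem 3.** Except with negligible probability, Algorithm 1 outputs $w(1)$, this vector is $s$-sparse, and every uncollected slot has $z_a(1)<-2h$. The algorithm collects $\tilde O(k)$ slots, solves $\tilde O(\sqrt k)$ restricted problems, and makes $\tilde O(\sqrt{dk})$ estimation calls. Its other operations take time $\tilde O(\sqrt{dk}+k^2)$.

We enforce these resource bounds by aborting when they are exceeded.

*Proof.* Assume that the conclusions of Lemma 2 hold in the $O(R)$ instances used below. In particular, every $w(\lambda_u)$ is $s$-sparse.

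*One step.* The vector $w'=w(\lambda_{u+1})$ also solves (1) at $\lambda_u$ with noise $\xi+e$, where
$$e=\kappa(w'-\xi)\ \text{ for }u\ge1,\qquad e=-\lambda_1\nabla\phi(w')\ \text{ for }u=0.$$
Indeed, the gradients of the two objectives at $w'$ are positive multiples of each other. By (3) and the choice of the grid, $\|e\|_\infty\le1/\sqrt{2s}$. Lemma 1 therefore applies with $E\le1$, and
$$\|w(\lambda_{u+1})-w(\lambda_u)\|\le1.\tag{5}$$
The perturbation changes each score by at most $1/\sqrt{2s}+4\sqrt\rho\le2h$. So every slot in $\operatorname{supp}w'$ has $z_a(\lambda_u)\ge-2h\ge-b_u$.

Line 1 collects every slot with $z_a(0)\ge-1$, because $z(0)=\xi-\nu\mathbf 1$. By induction, each restricted problem contains the support of $w(\lambda_u)$. It therefore returns that vector and its multiplier.

*New slots.* Let $i=i(u)$ and $u'=u-2^i$. Then $b_{u'}\ge b_u+2h$. So any slot that is uncollected at the start of step $u$ has $z_a(\lambda_{u'})<-b_u-2h$. By (5), we may apply Lemma 2(b) with $\Gamma=2^i$. At most $C4^i\Lambda^3$ of these slots have $z_a(\lambda_u)\ge-b_u-h$.

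*Cost.* Given this bound, Line 2(b) can be performed with $\tilde O(2^i\sqrt d)$ estimation calls, as shown in Appendix A. At most $R/2^i$ steps have $i(u)=i$. Summing over $i$ gives $\tilde O(R\sqrt d)$ calls and $s+\tilde O(R^2)$ collected slots. Appendix A also implements Line 1 and the access to $\xi$. ∎

### B. The query lower bound

**Theorem 4.** Let $N\ge4$, $d\ge2$ and $0<\alpha\le c$. A quantum algorithm with $R_{\mathcal L}\le\alpha$ on every dataset makes
$$\Omega\big(\sqrt d\,\min\{1/\alpha,N,d\}^{3/2}\big)$$
queries in expectation on some dataset.

*Proof.* Put $b=1/100$. Let $r$ be the largest power of two with $r\le\min\{b^2/(8\alpha),N/4,d/2\}$, and let $n=\lfloor d/r\rfloor$.

Consider inputs consisting of $r$ groups of $n$ strings in $\{\pm1\}^{2r}$. In each group, one *marked* string has sum 2 and the others have sum 0.

*Reduction.* Assign one column to each string, and make the remaining columns zero. Let $\mathsf H$ be an $r\times r$ Hadamard matrix. We use two kinds of records.

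- For each $i\in[r]$, take two records with entry $\mathsf H_{ig}$ in all columns of group $g$, and with label $\frac1r\sum_g\mathsf H_{ig}$.
- Take $2r$ records with label 1. In these, each column is $b$ times an independent random permutation of its string.

Repeat these $4r$ records $\lfloor N/(4r)\rfloor$ times and pad with zero records. Let $t_g$ be the sum of $\theta$ over group $g$, and let $\mu$ be its sum over the marked columns. Up to a fixed factor in $[1/8,1/4]$, the loss is
$$\sum_g(t_g-1/r)^2+1-\frac{2b}r\mu+b^2Q(\theta),\qquad Q\ge0.$$
The vector with weight $1/r$ on each marked column has $\mathbb EQ\le2/r$. Comparing with it, the algorithm's output satisfies
$$\mathbb E\Big[\sum_g(t_g-1/r)^2+\frac{2b}r(1-\mu)\Big]\le\frac{3b^2}r.$$

The unmarked columns carry $\ell_1$ mass at most $1-\mu$. Suppose a group has $|t_g-1/r|\le1/(4r)$ and unmarked mass below $1/(4r)$. Then its largest coordinate is the marked one. By Markov's inequality, the expected fraction of other groups is at most $48b^2+6b<0.07$.

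Stop the algorithm after 100 times its maximal expected number of queries. On every input, it still identifies the marked string of a random group with error at most $0.1$.

*Adversary bound* [23]. Join two inputs if one arises from the other by changing, within one group, a $+1$ of the marked string and a $-1$ of another string. This graph is regular of degree $r^2(r+1)(n-1)$.

Let $a_{x,p}^2$ be the probability that a given query on input $x$ addresses position $p$. This query changes the overlap of the states for $x$ and $x'$ by at most $2\sum_{p:x_p\ne x'_p}a_{x,p}a_{x',p}$. On an edge, each differing position lies in a marked string at exactly one endpoint, say $x$. We use
$$2a_{x,p}a_{x',p}\le a_{x,p}^2/\sqrt n+\sqrt n\,a_{x',p}^2.$$
A position in a marked string is changed by at most $nr$ neighbors. Any other position is changed by at most $2r$. So one query changes the average absolute overlap over edges by $O(1/(r^2\sqrt n))$.

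This average starts at 1. If the endpoints of an edge have errors $e,e'$ on the group where they differ, their final overlap is at most $\sqrt e+\sqrt{e'}$. The final average is thus at most $2\sqrt{0.1}<2/3$. Hence $\Omega(r^2\sqrt n)=\Omega(\sqrt d\,r^{3/2})$ queries are needed. ∎

## V. Quantum private Lasso estimator

Our mechanism uses gradient estimates whose error is much larger than $1/N$. The next lemma, proved in Appendix B, lets us treat that error as noise independent of the data.

**Lemma 3 (Estimation with data-independent error).** For $0<\varsigma\le1$ there is a law $\mathcal V$ on $[-\varsigma,\varsigma]$, depending only on $\varsigma$ and $\Lambda$, with the following property. Suppose a circuit samples a variable in $[-1,1]$ with mean $\mu$. Then $\tilde O(1/\varsigma)$ calls produce a number within total variation distance $O(\eta)$ of $\mu+V$, where $V\sim\mathcal V$.

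Take $\varsigma=h/(16\beta)$ and rescale this law by $2\beta$. Below, $V\in[-h/8,h/8]^{\mathcal A}$ has independent coordinates with the rescaled law. We put $\zeta=\xi+V$, with $\xi$ independent of $V$. Fact 3 applies to $\zeta$.

The estimator works in stages. Each stage starts from a released vector $\bar\theta$ and a remaining mass $\gamma\ge0$, with $\|\bar\theta\|_1+\gamma\le1$. Let $\hat e_1,\dots,\hat e_{2d}$ be the vertices of $\mathcal C$. Define
$$\Theta(w)=\frac1k\sum_{(j,l)\in\mathcal A}w_{jl}\hat e_j,\qquad f(w)=k\beta\,\mathcal L(\bar\theta+\gamma\Theta(w)).$$
Let $x_i\in[-1,1]^{\mathcal A}$ have the entry $\gamma\langle\mathbf X_i,\hat e_j\rangle$ throughout block $j$. Then
$$\nabla f(w)=\frac\beta N\sum_i\big(\langle\mathbf X_i,\bar\theta+\gamma\Theta(w)\rangle-\mathbf y_i\big)x_i,\qquad H:=\nabla^2f=\frac\rho N\sum_ix_ix_i^\top.\tag{6}$$
On $\mathcal W$ we have $\|\nabla f\|_\infty\le2\beta$. Replacing one record changes $\nabla f$ by at most $4\beta/N$ in each coordinate.

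For a positive semidefinite $M$, define the step
$$P_M(v,\zeta)=\arg\min_{w\in\mathcal W}\ \langle\nabla f(v)-\zeta,w\rangle+\tfrac12\|w-v\|_M^2+\tfrac12\|w\|^2.$$
Set $m=C_1\Lambda^3k$ for a large integer constant $C_1$. Set $\tau=1/220$ and $\sigma=\tau/(2\sqrt\Lambda)$.

> **Algorithm 2: $(\epsilon,\delta)$-QDP Lasso estimator**
>
> Start with $\bar\theta=0$ and $\gamma=1$. Perform the following stage $\Lambda$ times, then output $\bar\theta$.
>
> 1. Draw $I=(i_1,\dots,i_m)$ uniformly from $[N]^m$. Let $M=\frac\rho m\sum_lx_{i_l}x_{i_l}^\top$.
> 2. Let $w_0$ be the indicator of block 1. For $0\le t<\Lambda$, set $w_{t+1}=P_M(w_t,\zeta_t)$ with fresh noise $\zeta_t=\xi_t+V_t$.
> 3. Set $\hat w=(w_\Lambda+\mathbf n-\tau\mathbf 1)_+$ with $\mathbf n\sim\mathcal N(0,\sigma^2\mathbb I)$. Replace $\hat w$ by 0 unless it is $s$-sparse and $\|\hat w\|_1\le k$.
> 4. Set $\bar\theta\leftarrow\bar\theta+\gamma\Theta(\hat w)$, and then $\gamma\leftarrow\gamma(1-\|\hat w\|_1/k)$.

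This description specifies a distribution on outputs. Lemma 6 shows how a quantum computer samples it.

Condition on $I$, $w_t$ and $V_t$. Then $w_{t+1}$ solves (1) at $\lambda=1$ for the block objective
$$\phi(w)=\langle\nabla f(w_t)-V_t,w\rangle+\tfrac12\|w-w_t\|_M^2.\tag{7}$$
By Lemma 2(a), all iterates are $s$-sparse except with negligible probability. This holds for every fixed $I$.

Put $G=\mathbb I+H$. Call $M$ *good* if $|v^\top(H-M)v|\le\frac18\|v\|_G^2$ for all $4s$-sparse $v$. For a good $M$, restriction to a coordinate subspace gives
$$|u^\top(H-M)v|\le\tfrac18\|u\|_G\|v\|_G\quad\text{if }|\operatorname{supp}u\cup\operatorname{supp}v|\le4s.\tag{8}$$
By Fact 2, except with negligible probability, the matrix in Line 1 is good even with the constant $1/16$.

**Lemma 4 (Contraction).** Let $M$ be good. Suppose that $v$, $v'$, $w=P_M(v,\zeta)$ and $w'=P_M(v',\zeta')$ are all $s$-sparse. Then
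$$\|w-w'\|_G\le\tfrac12\|v-v'\|_G+2\min\{\|\zeta-\zeta'\|,\ \sqrt{2s}\,\|\zeta-\zeta'\|_\infty\}.$$

*Proof.* The variational inequalities give
$$\|w-w'\|_{\mathbb I+M}^2\le\langle(M-H)(v-v')+\zeta-\zeta',\,w-w'\rangle.$$
The left side is at least $\frac78\|w-w'\|_G^2$. Bound the matrix term by (8). Bound the noise term by Cauchy–Schwarz on the support of $w-w'$. Then divide by $\|w-w'\|_G$. ∎

A record that falls in the small sample $I$ has much more weight than the others. It acts on the iteration through its inner products with the increments, and these are small.

**Lemma 5 (Small increments).** Fix a sample whose matrix $M$ is good, and fix $x\in[-1,1]^{\mathcal A}$. Except with negligible probability, every $t<\Lambda$ satisfies
$$|\langle x,w_{t+1}-w_t\rangle|\le C\sqrt s\,(\Lambda+2^{-t}k).$$

*Proof.* Consider the noise sequences $(\zeta_0,\dots,\zeta_{t-1})$ for which $w_1,\dots,w_t$ are $s$-sparse. On this set, Lemma 4 and Cauchy–Schwarz show that $w_t$ is 3-Lipschitz in the whole sequence. Hence $\langle x,w_t\rangle$ is $3\sqrt{2s}$-Lipschitz there. Extend this real function to all sequences with the same Lipschitz constant. By Fact 3, there is a deterministic number $\mu_t$ such that, except with negligible probability,
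$$|\langle x,w_t\rangle-\mu_t|\le C\sqrt s\,\Lambda.\tag{9}$$

Let $\tilde w_t$ be the result of $t$ steps from $w_0$ with noises $\zeta_1,\dots,\zeta_t$. It has the law of $w_t$. The vector $w_{t+1}$ is the result of the same steps from $w_1$. When both trajectories are sparse, Lemma 4 gives
$$\|w_{t+1}-\tilde w_t\|\le2^{-t}\|w_1-w_0\|_G\le3k\,2^{-t}.$$
With positive probability, both trajectories are sparse and (9) holds for both $w_{t+1}$ and $\tilde w_t$. Hence $|\mu_{t+1}-\mu_t|\le C\sqrt s(\Lambda+2^{-t}k)$. Applying (9) once more proves the lemma. ∎

**Theorem 5 (Privacy guarantee).** Suppose that
$$\Lambda^7\le\beta\le d\qquad\text{and}\qquad\Lambda^{7/2}\beta^{3/2}\le cN\epsilon,\tag{10}$$
where $c$ is a sufficiently small constant. Then Algorithm 2 is $(\epsilon,\delta)$-DP. So is any implementation within negligible total variation distance of it.

*Proof.* By composition, it suffices to show that a stage with fixed $\bar\theta,\gamma$ is $(\epsilon/\Lambda,\text{negligible})$-DP. Let $D,D'$ differ in record $i^*$. Fix a set $O$ of outputs, and let $q(w)$ be the probability that Line 3 produces an element of $O$ from $w$.

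*Coupling.* Obtain $\check I$ from $I$ by redrawing each occurrence of $i^*$ uniformly from $[N]\setminus\{i^*\}$. Its matrix $\check M$ is the same for $D$ and $D'$. Moreover, $\check I$ is independent of the event that $i^*$ occurs in $I$. By (10), this event has probability
$$p\le m/N\le\epsilon/(8\Lambda).$$

Run three trajectories with the same noises:

- $w_t$ uses $D$ and $I$;
- $\check w_t$ uses $D$ and $\check I$;
- $\check w'_t$ uses $D'$ and $\check I$.

Goodness and the map $P$ always refer to $D$.

The index $i^*$ occurs more than $\Lambda$ times with probability at most $1/\Lambda!\le\eta$. Otherwise, $M-\check M$ is a sum of at most $2\Lambda$ terms $\pm\frac\rho mx_ix_i^\top$. Its quadratic form on $4s$-sparse vectors is then at most $(8s\Lambda/m)\|v\|^2\le\|v\|^2/16$ in absolute value. So, except with negligible probability, both matrices are good and all three trajectories are $s$-sparse. We work on this event.

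*Changing the sample.* Comparing optimality conditions shows that
$$\check w_{t+1}=P_M(\check w_t,\zeta_t+e_t),\qquad e_t=(M-\check M)(\check w_{t+1}-\check w_t).$$
The noises are independent of $I$ and $\check I$. We can therefore apply Lemma 5 to the trajectory $\check w$ and each of the at most $2\Lambda$ vectors $x_i$ involved. Outside a further negligible event,
$$\|e_t\|_\infty\le\frac{C\Lambda\sqrt s}m(\Lambda+2^{-t}k).$$
Iterating Lemma 4, and using $k\le2^\Lambda$, we obtain
$$\|w_\Lambda-\check w_\Lambda\|\le\sum_{t<\Lambda}2^{t+2-\Lambda}\sqrt{2s}\,\|e_t\|_\infty\le\frac{Cs\Lambda^2}m\le\frac\tau{8\Lambda}.$$
The last step holds for large $C_1$. Fact 5 with $\epsilon'=1/2$ gives $q(w_\Lambda)\le2q(\check w_\Lambda)+\eta$. If $i^*$ does not occur in $I$, the two trajectories coincide. By the independence noted above,
$$\Pr_D(O)\le(1+p)\,\mathbb Eq(\check w_\Lambda)+\text{negligible}.\tag{11}$$

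*Changing the gradient.* By (6), $\check w'_{t+1}=P_{\check M}(\check w'_t,\zeta_t+e'_t)$ with $\|e'_t\|_\infty\le4\beta/N$. Lemma 4 and (10) give
$$\|\check w_\Lambda-\check w'_\Lambda\|\le\frac{16\sqrt{2s}\,\beta}N\le\frac{\tau\epsilon}{8\Lambda^2}.$$
Fact 5 then yields
$$\mathbb Eq(\check w_\Lambda)\le e^{\epsilon/(2\Lambda)}\,\mathbb Eq(\check w'_\Lambda)+\text{negligible}.\tag{12}$$

Finally, keeping only the samples that avoid $i^*$ shows that $\Pr_{D'}(O)\ge(1-p)\mathbb Eq(\check w'_\Lambda)$. Combine this with (11), (12) and $(1+p)/(1-p)\le e^{4p}\le e^{\epsilon/(2\Lambda)}$. ∎

The following lemma, proved in Appendix C, implements each step of Line 2 by Algorithm 1.

**Lemma 6.** Under (10), a quantum algorithm samples the output of Algorithm 2 within negligible total variation distance. In the worst case it uses $\tilde O(\sqrt d\,\beta^{3/2})$ queries and time $\tilde O(\sqrt d\,\beta^{3/2}+\beta^{5/2})$.

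**Theorem 6 (Utility and runtime).** For every integer $\beta$ satisfying (10), there is an $(\epsilon,\delta)$-DP quantum estimator with
$$R_{\mathcal L}=O(\Lambda^2/\beta).$$
It uses $\tilde O(\sqrt d\,\beta^{3/2})$ queries and time $\tilde O(\sqrt d\,\beta^{3/2}+\beta^{5/2})$.

*Proof.* Privacy and cost follow from Theorem 5 and Lemma 6. Since $0\le\mathcal L\le2$ on $\mathcal C$, we may ignore negligible events. Assume that in every stage $M$ is good, all iterates are $s$-sparse, $\|\zeta_t\|_\infty\le3\Lambda$ and $\|\mathbf n\|_\infty\le\tau$.

*Optimization within a stage.* Let $f^*=\min_{\mathcal W}f$. We use Maurey's sampling argument. Draw $k$ independent blocks according to the block weights of a minimizer, and give each draw its own slot. The expected value of $f$ rises by at most $k\beta/(2k)$. So there is $w^\circ\in\mathcal W\cap\{0,1\}^{\mathcal A}$ with $f(w^\circ)\le f^*+\beta/2$.

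Put $F=f+\frac12\|\cdot\|^2$ and $d_t=\|w_t-w^\circ\|_G$. The optimality of $w_{t+1}$ and (8) give
$$\begin{aligned}F(w_{t+1})-F(w^\circ)+\tfrac12d_{t+1}^2&=\langle\nabla F(w_{t+1}),w_{t+1}-w^\circ\rangle\\&\le\langle\zeta_t+(H-M)(w_{t+1}-w_t),\,w_{t+1}-w^\circ\rangle\\&\le6k\Lambda+\tfrac1{16}d_t^2+\tfrac3{16}d_{t+1}^2.\end{aligned}$$
Also $F(w^\circ)\le f^*+k$. Thus $\Phi_t=f(w_t)-f^*+\frac5{16}d_t^2$ satisfies $\Phi_{t+1}\le\Phi_t/5+7k\Lambda$. Since $\Phi_0\le5k^2$, we get $\Phi_\Lambda=O(k\Lambda)$. In terms of the loss,
$$\mathcal L(\bar\theta+\gamma\Theta(w_\Lambda))\le\min_{\bar\theta+\gamma\mathcal C}\mathcal L+O(\Lambda/\beta).\tag{13}$$

*The release.* We have $0\le\hat w\le w_\Lambda$ and $\|w_\Lambda-\hat w\|_1\le2\tau s=k/2$. The updated pair $\bar\theta',\gamma'$ therefore satisfies $\gamma'\le\gamma/2$ and
$$\bar\theta+\gamma\Theta(w_\Lambda)=\bar\theta'+\gamma\Theta(w_\Lambda-\hat w)\in\bar\theta'+\gamma'\mathcal C.$$
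So the point in (13) stays feasible in the next stage, and each stage raises the optimum by $O(\Lambda/\beta)$. At the end $\gamma\le2^{-\Lambda}$. Since $\mathcal L$ is 2-Lipschitz in $\ell_1$ on $\mathcal C$, the output has excess risk $O(\Lambda^2/\beta)$. ∎

Part 1 of Theorem 1 follows by taking $\beta=\Theta((N\epsilon)^{2/3}\Lambda^{-7/3})$. If (10) has no solution, then $N\epsilon=O(\Lambda^{14})$, and the output 0 already meets the stated $\tilde O$ bounds.

**Remark 1.** Theorems 4 and 6 match for the whole range (10), so the query bound is also tight at every coarser accuracy. We have not optimized the logarithms. The best risk above is $O(\Lambda^{13/3}(N\epsilon)^{-2/3})$, whose logarithmic factor is larger than that of [2].

## VI. Pure differential privacy

When $\delta=0$, even a negligible probability of search failure can violate privacy. We handle this by including the possible failures in the mechanism.

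**Theorem 7.** Let $\Lambda^7\le\beta\le d$ and $\Lambda^6\beta^2\le cN\epsilon$. There is a polynomial-time quantum estimator whose output is $(\epsilon,0)$-DP and has $R_{\mathcal L}=O(\Lambda^2/\beta)$. It makes $\tilde O(\sqrt d\,\beta^{3/2}+N\beta)$ queries in expectation.

Part 2 of Theorem 1 follows with $\beta=\Theta(\sqrt{N\epsilon}/\Lambda^3)$. As before, we output 0 if $N\epsilon$ is polylogarithmic.

For a set $B\subseteq\{2,\dots,2d\}$ of *deleted* blocks, let $w(D,\xi,B)$ minimize
$$f(w)+\tfrac12\|w\|^2-\langle\xi,w\rangle$$
over the vectors in $\mathcal W$ that vanish on $B$. We need a stronger tail bound on the size $\|w\|_0$ of its support.

**Lemma 7.** For fixed $D$ and $B$, $\ \mathbb E(3/2)^{\|w(D,\xi,B)\|_0-1}\le e^k$.

*Proof.* Write $w=w(\xi)$. This map is monotone, so $\Psi(\xi)=\xi+w(\xi)$ is injective.

On the set where $w$ has support $S$, it is an affine function of $\xi$. Its linear part is $\Pi(\mathbb I+\Pi H\Pi)^{-1}\Pi$, where $\Pi$ projects onto the zero-sum vectors supported on $S$. The Jacobian determinant of $\Psi$ there is
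$$\prod_{i=1}^{|S|-1}\Big(1+\frac1{1+\mu_i}\Big),$$
where the $\mu_i$ are the eigenvalues of $\Pi H\Pi$ on that subspace. They sum to at most $\rho|S|$, so their average is at most 1. The function $\ln(1+1/(1+\mu))$ is convex and decreasing. By Jensen's inequality, the determinant is at least $(3/2)^{|S|-1}$.

Since $\|w\|_1=k$, the Laplace density at $\Psi(\xi)$ is at least $e^{-k}$ times its value at $\xi$. Change variables on each of these sets and sum. The images are disjoint, so $1\ge e^{-k}\,\mathbb E(3/2)^{\|w\|_0-1}$. ∎

*Proof of Theorem 7.* Keep Lines 3 and 4 of Algorithm 2, but let $\mathbf n$ have independent Laplace coordinates of scale $b=\tau/(2\Lambda)$. Put $K=881k$. Replace Lines 1 and 2 by the following procedure.

1. Draw $\xi$. Put each block other than block 1 into $B$ independently with probability $\eta$. If $B\ne\emptyset$, read all of $D$ and return $w(D,\xi,B)$.
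2. Otherwise, read $\mathbf y$ and the columns in the support of $\bar\theta$. Run Algorithm 1 with $\phi=f$. Collect a slot by reading its column, and estimate gradients as in Appendix C.
3. Whether or not that run aborts, let $J$ consist of block 1 and the blocks with a collected slot. Compute the minimizer $\tilde w$ with all blocks outside $J$ deleted, together with its multiplier.
4. Run the test described below. If it raises an alarm, read all of $D$ and return $w(D,\xi,\emptyset)$. Otherwise return $\tilde w$.

*The test.* Let $B'$ be the set of blocks outside $J$ that contain a slot of positive score at $\tilde w$. By (2), $\tilde w=w(D,\xi,B')$.

Flag a uniformly random block if it lies outside $J$ and its estimated largest score exceeds $-h$. For each power of two $n\le\min\{K,2d\}$, run $6n\Lambda$ trials of amplitude amplification with $p_0=n/(4d)$. Raise an alarm if any trial succeeds. This takes $\tilde O(\sqrt{dK})$ estimation calls.

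If $B'\ne\emptyset$, consider the largest $n\le\min\{|B'|,K\}$. Each of its trials succeeds with probability at least $1/2$. So
$$\Pr(\text{no alarm}\mid\xi,J)\le\eta^{2\min\{|B'|,K\}}.\tag{14}$$

*Privacy.* The returned vector always has the form $w(D,\xi,B^*)$, where $B^*$ is $B$, $\emptyset$ or $B'$. Let $\pi$ be the law of $B$, and note that $\pi(\emptyset)\eta^{|A|}\le\pi(A)$. By (14), for every $\xi$,

- $\Pr(B^*=A\mid\xi)\ge(1-\eta)\pi(A)$ for all $A$;
- $\Pr(B^*=A\mid\xi)\le(1+\eta)\pi(A)$ for $|A|\le K$;
- on the larger sets, the law of $B^*$ exceeds $\pi$ by total mass at most $\eta^{2K}$.

Define $q$ as in the proof of Theorem 5. Laplace noise gives $q(w)\le e^{\|w-w'\|_1/b}q(w')$. Since $2k/b=880k\Lambda$, it follows that
$$\eta^K\max_{\mathcal W}q\le\eta\min_{\mathcal W}q.\tag{15}$$
Put $Q_D=\mathbb Eq(w(D,\xi,B))$. The three bounds above and (15) give
$$(1-\eta)Q_D\le\Pr_D(O)\le(1+2\eta)Q_D.$$

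Now let $w,w'$ be the minimizers for neighboring datasets, with the same $\xi$ and $B$. By Lemma 7, both are $3K\Lambda$-sparse except with probability $2\eta^K$. Strong convexity gives $\|w-w'\|^2\le(4\beta/N)\|w-w'\|_1$. When both vectors are sparse, this implies
$$\|w-w'\|_1\le\frac{24K\Lambda\beta}N\le\frac{b\epsilon}{2\Lambda}.$$
Using (15) for the exceptional event, we get $Q_D\le(e^{\epsilon/(2\Lambda)}+2\eta)Q_{D'}$.

We compute each returned vector by deterministic projected gradient descent, to $\ell_1$ error $b\eta$. This changes $q$ by a factor of at most $e^\eta$. Since $\eta$ is far smaller than $\epsilon/\Lambda$, each stage is $(\epsilon/\Lambda,0)$-DP. Composition gives the privacy claim.

*Utility and cost.* Except with negligible probability, $B=\emptyset$ and Algorithm 1 succeeds. All scores outside $J$ are then below $-2h$, so an alarm has negligible probability. Reading all of $D$ thus adds $O(1)$ expected queries. Each estimation call costs $\tilde O(\beta)$ queries, and each of the $\tilde O(k)$ columns read costs $N$. This gives the query bound.

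On the same event, the returned vector is $s$-sparse. Comparison with $w^\circ$ gives $f(w)\le f^*+O(k\Lambda)$, which is (13). The rest of the proof of Theorem 6 applies unchanged. ∎

A standard packing argument [24] shows that this risk is near-optimal.

**Proposition 1.** For $d\ge N\ge1024$, every $(\epsilon,0)$-DP estimator has $R_{\mathcal L}=\Omega((N\epsilon)^{-1/2})$ on some dataset.

*Proof.* Choose a power of two $r$ between $8\sqrt{N\epsilon}$ and $16\sqrt{N\epsilon}$, and use only $r$ coordinates. Take $\lfloor N/(2r)\rfloor$ copies of each row of an $r\times r$ Hadamard matrix, with label 0. Add $\lceil N/(2r)\rceil$ copies of the record $(v,1)$, where $v\in\{\pm1\}^r$. Pad with zero records.

The loss is $\frac a2\|\theta\|^2+\frac{a'}2(\langle v,\theta\rangle-1)^2$, with $a\in[1/4,1/2]$ and $a'r\in[1/2,1]$. Its minimizer is $tv$, where $t=a'/(a+a'r)\in[1/(2r),1/r)$.

There are $e^{r/8}$ sign vectors at pairwise Hamming distance at least $r/4$. The open balls of radius $1/(4\sqrt r)$ about their minimizers are disjoint. If the risk is always at most $1/(256r)$, the output lies in the correct ball with probability at least $1/2$. Any two of these datasets differ in at most $N/r$ records. Group privacy then gives $\frac12e^{r/8-\epsilon N/r}\le1$, which contradicts the choice of $r$. ∎

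## VII. Conclusion

In high dimension, the quantum query complexity of $(\epsilon,\delta)$-private Lasso at near-optimal utility is $\tilde\Theta(N\epsilon\sqrt d)$. Under pure privacy and for $d\ge N^2$, it is $\tilde\Theta((N\epsilon)^{3/4}\sqrt d)$. It remains open whether the additive time $(N\epsilon)^{5/3}$ can be removed from the private estimator, and whether the pure bound extends to all $d\ge N$.

## Appendix

### A. Implementation of the searches in Algorithm 1

**Lemma 8.** Suppose a circuit flags $j\in[2d]$ with probability $p_j$. Suppose also that $p_j\le\eta$ outside a set $J$, and that a bound $n\ge\max\{1,|J|\}$ is known. With $\tilde O(\sqrt{dn})$ calls and other operations, one can find a subset of $J$ that contains every $j$ with $p_j\ge1/2$, except with negligible probability.

*Proof.* We may assume $n\le2d$. Let $P$ be the sum of $p_j$ over the indices not yet found. Initially $P\le n+1$.

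Start with $b=n+1$. In each phase, run $\lceil Cb\Lambda\rceil$ trials with $p_0=b/(4d)$ on a uniform index, flagging only indices not yet found. Then halve $b$. Stop when $b<1/2$.

While $b/2<P\le b$, a trial finds any given missing index with $p_j\ge1/2$ with probability at least $1/(4b)$. So, except with negligible probability, each phase ends with $P\le b/2$ or with all such indices found. After the last phase, either alternative means that none is missing.

By Fact 4, a trial returns an index outside $J$ with probability $O(d\eta)$. The total cost is $\sum_b\tilde O(b\sqrt{d/b})=\tilde O(\sqrt{dn})$. ∎

*Access to $\xi$.* Generate the block maxima of $\xi$ from a coherently accessible random string [22]. When a block is first inspected classically, sample its $k$ values conditionally on the maximum and sort them. A table stores the largest uncollected value in each inspected block. Only $\tilde O(k)$ blocks are inspected, so this takes time $\tilde O(k^2)$.

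*Line 1.* Find and inspect the $\min\{s,2d\}$ blocks with the largest maxima [21]. They contain the $s$ largest values.

*Line 2(b).* An estimate $\tilde g_j$ gives the estimated score $\xi_a-\lambda_u\tilde g_j-\nu$ for each slot in block $j$. Its error is at most $3h/8$. Flag the block if its largest uncollected $\xi_a$ has estimated score at least $-b_u-h/2$.

Apply Lemma 8, where $J$ is the set of blocks with an uncollected slot of score at least $-b_u-h$. For each block found, take one more estimate and collect all its slots that pass the same threshold. This test leaves a slack of $h/8$ on both sides.

### B. Proof of Lemma 3

Let $Y$ be the sampled variable. For $t\in[-3,3]$, raise a flag with conditional probability $\frac12+\frac{Y-t}8$. Use Fact 4 to estimate $\mu-t$ within $\varsigma/4$. *Accept* $t$ if the estimate has absolute value at most $\varsigma/2$.

The flag probability depends only on $t-\mu$. Hence the acceptance probability is $\chi(t-\mu)$, for a function $\chi$ determined by $\varsigma$ and $\Lambda$. We have $\chi\ge1-\eta$ on $[-\varsigma/4,\varsigma/4]$, and $\chi\le\eta$ outside $[-\varsigma,\varsigma]$. Let $\mathcal V$ have density proportional to $\chi$ on $[-\varsigma,\varsigma]$.

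First compute an estimate $\hat\mu\in[-1,1]$ within $\varsigma$ of $\mu$. Then propose points $t$ uniformly from $[\hat\mu-2\varsigma,\hat\mu+2\varsigma]$ until one is accepted. This window contains $[\mu-\varsigma,\mu+\varsigma]$. Each proposal is accepted with probability at least $(1-\eta)/8$, so $O(\Lambda)$ proposals suffice except with probability $\eta$.

The accepted value of $t-\mu$ has density proportional to $\chi$ on the shifted window. Its mass outside $[-\varsigma,\varsigma]$ is $O(\eta)$. Its law is therefore within $O(\eta)$ of $\mathcal V$. ∎

### C. Proof of Lemma 6

We run Algorithm 1 on each of the $\Lambda^2$ objectives (7). If any run aborts, we output 0.

*Sampling the gradient.* The vector $\theta=\bar\theta+\gamma\Theta(w_t)$ has $\tilde O(k)$ nonzero entries. Store it in a binary tree of partial sums, as in [4]. Draw $i\in[N]$ uniformly, and draw $j'$ with probability $|\theta_{j'}|$. With the remaining probability, let $j'$ be a dummy zero column. The variable
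$$\tfrac12x_{ia}\big(\mathbf y_i-\operatorname{sgn}(\theta_{j'})\mathbf X_{ij'}\big)$$
lies in $[-1,1]$. By (6), its mean is $-\nabla_af(w_t)/(2\beta)$. It can be sampled coherently in time $\tilde O(1)$.

*Collecting a slot $a$.* Read the $m$ entries $x_{i_la}$. Use Lemma 3 to obtain $-\nabla_af(w_t)+V_{t,a}$. Together these cost $\tilde O(k)$. Up to negligible total variation distance, this is the same as revealing one coordinate of $-\nabla f(w_t)+V_t$, with all of $V_t$ drawn in advance. The algorithm never needs $V_{t,a}$ itself.

*Estimating.* For $a$ in block $j$, take $g_j(w)=\nabla_af(w_t)+(M(w-w_t))_a$. Fact 4 estimates the first term at cost $\tilde O(\beta)$. For the second term, precompute the $m$ numbers $\langle x_{i_l},w-w_t\rangle$. This takes time $\tilde O(k^2)$ per path step. It uses only entries already read, including those of block 1. The second term then costs $O(m)$ queries and $\tilde O(m)$ time per call.

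*Restricted problems.* Each is an average of $m$ convex quadratics in $\tilde O(k)$ variables. The average is 1-strongly convex and each term is $\tilde O(k)$-smooth. A component gradient or a projection takes time $\tilde O(k)$. By Fact 1 and Markov's inequality, time $\tilde O(k^2)$ gives a feasible point within $\ell_1$ distance $\eta$ of the minimizer, except with negligible probability. No new queries are needed.

*Solver error.* An error of this size changes the scores and the multiplier by $O(\eta)$. This is within the slack in Appendix A.

Starting the next iteration from an approximation $\tilde w_t$ of $w_t$ amounts to shifting the fresh noise $\xi_t$ by $(M-H)(\tilde w_t-w_t)$. This shift has negligible $\ell_1$ norm, so it changes the law of $\xi_t$ negligibly. The Gaussian noise absorbs the error in $w_\Lambda$ in the same way.

*The release.* Outside the support of $w_\Lambda$, all coordinates of $\hat w$ vanish except with negligible probability. So we sample $\mathbf n$ only on that support.

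By Theorem 3, the total number of queries is $\tilde O(k\sqrt{dk}+k^2)$, and the total time is $\tilde O(k\sqrt{dk}+k^{5/2})$. Since $k=\tilde O(\beta)$ and $\beta\le d$, the lemma follows. ∎
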